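# Learning Low-rank Markov Games at the Single-Agent Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider general-sum Markov games of horizon $H$ whose transitions have rank $d$ in an unknown representation, given a realizable model class $\mathcal M$ for each step. Ni et al. (2022) learn an $\varepsilon$-equilibrium of such a game in $\tilde O(H^6d^4A^2/\varepsilon^2)$ rounds of data collection, where the number $A$ of joint actions is exponential in the number of players. We show that $O(H^4d\tilde A\log|\mathcal M|/\varepsilon^2)$ episodes suffice to learn a Markov Nash equilibrium, where $\tilde A$ is the size of the largest *individual* action set. The bound has no dependence on the number of players, hides no logarithms at constant confidence, and requires no factorization of the game. It matches the known single-agent lower bound up to a factor $O((1+\log d)^2)$. We also prove the corresponding bound on Nash regret. The main tool is a simulation lemma that controls the error of every policy through the trajectory law of a single Markov policy, with no loss in the horizon. Our results concern sample complexity: the algorithm averages over the model class and solves a fixed-point problem.

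## 1 Introduction

In multi-agent reinforcement learning, several players with different objectives act in a shared, unknown environment. The state space is usually too large to enumerate, so a representation has to be learned. The joint action space is large as well, since its size is the product of the sizes of the individual action sets.

Ni et al. (2022) introduced low-rank Markov games to handle the first difficulty. Their main theorem is independent of the number of states but quadratic in the number of joint actions. They avoid this cost only for games whose transitions factor over a sparse graph. The single-agent problem is now understood much better: Huang and Cheng (2026) determined its sample complexity up to logarithmic factors. This raises a question:

> *Does an equilibrium of a low-rank game with many players require more samples than an optimal policy for one player?*

We show that, in the minimax sense, it essentially does not. Our contributions are as follows.

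1. We learn an $\varepsilon$-Nash equilibrium of any low-rank Markov game from $O(H^4d\tilde A\log|\mathcal M|/\varepsilon^2)$ episodes (Theorem 4.1). The output is a Markov product policy, so it is also an approximate correlated and coarse correlated equilibrium.
2. The policies played in $N$ episodes of learning have total Nash gap $O\big(\sqrt{H^4d\tilde AN\log|\mathcal M|}\big)$ (Theorem 4.2).
3. If planning is restricted to an ordinary equilibrium oracle and single-agent planning, the first bound holds with $\tilde A$ replaced by the sum of the sizes of the action sets (Theorem 4.3).
4. We prove a horizon-free simulation lemma (Lemma B.4), which gives the optimal power of $H$ and does not use low rank.

The table compares episode counts at constant confidence. Each round of Ni et al. uses $2H$ roll-outs.

| Result | Players | Episodes | Estimator |
|---|---|---|---|
| Ni et al. (2022) | any | $\tilde O(H^7d^4A^2/\varepsilon^2)$ | maximum likelihood |
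| Huang and Cheng (2026) | one | $\tilde O(H^4d\tilde A\log\lvert\mathcal M\rvert/\varepsilon^2)$ | maximum likelihood |
| **Theorem 4.1** | any | $O(H^4d\tilde A\log\lvert\mathcal M\rvert/\varepsilon^2)$ | posterior mean |
| Lower bound (Huang and Cheng, 2026) | one | $\Omega\big(H^4d\tilde A\log\lvert\mathcal M\rvert/((1+\log d)^2\varepsilon^2)\big)$ | any |

### 1.1 Related Works

**Markov games.** In tabular games, correlated and coarse correlated equilibria can be learned without paying for the joint action space (Jin et al., 2021; Song et al., 2021). Nash equilibria of unrestricted games require exponentially many queries (Rubinstein, 2016). This is consistent with our result, because the class of all games has exponentially large log-cardinality.

**RL with Function Approximation.** Cui et al. (2023) and Wang et al. (2023) avoid the joint action space for correlated notions of equilibrium, under assumptions on each player's marginal value functions. Chen et al. (2022) learn all three kinds of equilibria by estimating the model under every policy, and so pay for joint actions.

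The closest multi-agent result is Theorem 4.2 of Foster et al. (2023a). It uses a fixed-point argument to bound the decision-estimation coefficient for Markov Nash equilibria by a sum of single-agent coefficients. That reduction already points to bounds polynomial in the number of players $M$, and we borrow its idea of an equilibrium among exploring players. It concerns the sum of the players' gaps and carries a factor of order $MH\log H$, so it does not give the single-agent rate.

**Representation Learning in RL.** The sample complexity of low-rank MDPs was reduced successively by Agarwal et al. (2020), Uehara et al. (2022), Cheng et al. (2023), and Huang and Cheng (2026). Several of our ingredients come from the single-agent literature:

- The reduction to online density estimation follows Foster et al. (2021), and the validation step follows Foster et al. (2023b).
- Barycentric spanners (Awerbuch and Kleinberg, 2008) were used to cover low-rank MDPs by Huang et al. (2023). Amortila et al. (2024) study exploration objectives built from a dominating measure.
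- Our bonus is a clipped gradient of a log-barrier on occupancy measures. Levy et al. (2023) use this barrier in tabular contextual MDPs.
- Lemma C.1 adapts the Frank–Wolfe scheme of Hazan et al. (2019).

Trajectory-level Hellinger distances also save horizon factors in Huang and Cheng (2026) and Levy et al. (2026), and Jia et al. (2025) prove a related change of trajectory measure. We have not found Lemma B.4 in earlier work.

## 2 Problem Settings

There are $M$ players, a measurable state space $\mathcal S$, and a horizon $H$. Player $i$ has a finite action set $\mathcal A_i$ of size $A_i$. We write $\boldsymbol a=(a_i,\boldsymbol a_{-i})$ for a joint action, $\mathcal A$ for the set of joint actions, and
$$\tilde A=\max_iA_i,\qquad A_\Sigma=\sum_iA_i,\qquad A=\prod_iA_i .$$
An episode starts at $s_1\sim q_1$ and evolves by $s_{h+1}\sim P_h^\star(\cdot\mid s_h,\boldsymbol a_h)$ for $h\in[H]$. State distributions are written as densities with respect to a fixed $\sigma$-finite measure for each step.

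As in Ni et al. (2022), a central learner controls all players. It knows $q_1$ and the rewards $r_{h,i}:\mathcal S\times\mathcal A\to[0,1]$, and it observes the trajectory $(s_1,\boldsymbol a_1,\dots,s_{H+1})$.

### 2.1 Solution Concepts

A Markov policy $\pi$ specifies distributions $\pi_h(\cdot\mid s)$ on $\mathcal A$, with marginals $\pi_{h,i}$. It is a *product* policy if the players' actions are independent given the state. Let $v^\pi_{P,r}$ denote its expected total reward under transitions $P$ and reward $r$.

A *modification* for player $i$ is a family of distributions $\omega_h(a_i'\mid s,a_i)$. The Markov policy $\omega\circ\pi$ draws $\boldsymbol a$ from $\pi$ and then replaces $a_i$ by $a_i'\sim\omega_h(\cdot\mid s,a_i)$.

**Definition 2.1 (NE, CCE, CE).** Let
$$\mathrm{Gap}_P(\pi)=\max_{i}\,\sup_{\omega}\big(v^{\omega\circ\pi}_{P,r_i}-v^\pi_{P,r_i}\big).$$
For correlated equilibria (CE), $\omega$ ranges over all modifications for player $i$. For coarse correlated equilibria (CCE) and Nash equilibria (NE), it ranges over those that ignore $a_i$. For NE, $\pi$ must also be a product policy. We call $\pi$ an $\varepsilon$-approximate equilibrium if $\mathrm{Gap}_{P^\star}(\pi)<\varepsilon$.

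**Remark 2.1.** If $\pi$ is a product policy, every $\omega\circ\pi$ has the form $\pi_i'\times\pi_{-i}$. The three gaps then coincide, so an $\varepsilon$-approximate NE is also an $\varepsilon$-approximate CE and CCE.

### 2.2 Low-Rank Markov Games

**Definition 2.2.** A transition density has *rank at most $d$* if it equals $\phi(s,\boldsymbol a)^\top w(s')$ for measurable maps $\phi,w$ into $\mathbb R^d$ with $\|\phi(s,\boldsymbol a)\|_2\le1$.

For each $h$, the learner is given a finite class $\mathcal M_h$ of such densities, with $P_h^\star\in\mathcal M_h$. Different members may have different representations $\phi$. Put
$$|\mathcal M|=\max_h|\mathcal M_h|\ge2,\qquad \Lambda=\sum_h\log|\mathcal M_h|\le H\log|\mathcal M| .$$

**Learning Objective.** We want an $\varepsilon$-approximate equilibrium with probability at least $1-\delta$, using as few episodes as possible. Our assumptions are those of the model-based theorem of Ni et al., except that we need no norm bound on $w$.

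## 3 Algorithm Description

Let $\mathbb P_P^\pi$ be the trajectory law of $\pi$ under $P$. We measure model error by the squared Hellinger distance
$$D_\pi^2(P,\hat P)=1-\int\sqrt{\mathrm d\mathbb P^\pi_P\,\mathrm d\mathbb P^\pi_{\hat P}} .$$
A *design* $\sigma$ is a finitely supported distribution on Markov policies. To run it, we draw a policy and follow it for one episode. Set $D_\sigma^2=\mathbb E_{\pi\sim\sigma}D_\pi^2$. Then $D_\sigma$ is the Hellinger distance between the laws of the pair (policy, trajectory), so it satisfies the triangle inequality.

**Algorithm 1.** *Input:* integers $N,K$, a threshold $\iota$, and a planner.

1. *Learning.* For $n=1,\dots,N$:
   - Compute the model $\hat P^{(n)}$ and its envelope $\mu^{(n)}$ by (1).
   - Obtain a candidate policy $\pi^{(n)}$ and a design $\sigma^{(n)}$ from the planner.
   - Run $\sigma^{(n)}$ once.
2. *Validation.* For $k=1,\dots,K$:
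   - Draw $n_k$ uniformly from $[N]$ and run $\sigma^{(n_k)}$ for $N$ new episodes.
   - Let $\tilde P^{(k)}$ maximize the likelihood of these episodes over $\prod_h\mathcal M_h$.
   - If $D^2_{\sigma^{(n_k)}}(\tilde P^{(k)},\hat P^{(n_k)})\le9\iota/N$, stop and return $\pi^{(n_k)}$.
3. If no candidate was accepted, return $\pi^{(1)}$.

Ties are broken by fixed measurable rules.

### 3.1 Representation Learning

Every $P\in\mathcal M_h$ has an *envelope*: a function $\mu_P$ with $P(s'\mid s,\boldsymbol a)\le\mu_P(s')$ everywhere and $\int\mu_P\le d$ (Lemma D.1). We average the models and their envelopes with the posterior weights:
$$
p_h^{(n)}(P)\propto\prod_{t<n}P(s^t_{h+1}\mid s_h^t,\boldsymbol a_h^t),\qquad
\hat P_h^{(n)}=\sum_{P\in\mathcal M_h}p_h^{(n)}(P)\,P,\qquad
\mu^{(n)}_{h+1}=\sum_{P\in\mathcal M_h}p_h^{(n)}(P)\,\mu_P, \tag{1}
$$
and we set $\mu_1^{(n)}=q_1$. The averaged model can have large rank, but its envelope still has mass at most $d$.

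We now drop the index $n$. Let $q_h^\pi$ be the density of $s_h$ under $\hat P$ and $\pi$, computed by the forward recursion. Since $q_h^\pi\le\mu_h$, the ratio
$$\xi_h^\pi(s)=q_h^\pi(s)/\mu_h(s)\qquad(\text{with }0/0=0)$$
lies in $[0,1]$ for every policy.

### 3.2 Planning

For $\lambda>0$, let $b_\lambda(x)=\min\{H,\lambda/x\}$, with $b_\lambda(0)=H$.

**Self-consistent planner.** A product policy $\pi$ defines a bonus for each player,
$$\beta^\pi_{h,i}(s,a_i)=b_\lambda\big(\xi_h^\pi(s)\,\pi_{h,i}(a_i\mid s)\big).$$
The planner returns a Markov product policy that is an approximate equilibrium for the bonuses it generates itself:
$$v^{\pi_i'\times\pi_{-i}}_{\hat P,\,r_i+\beta_i^\pi}\le v^{\pi}_{\hat P,\,r_i+\beta_i^\pi}+\frac\lambda2\qquad\text{for all }i\text{ and all Markov }\pi_i'. \tag{2}$$
The bonus in (2) stays fixed when player $i$ deviates. Such a policy always exists (Lemma D.2). The design is $\pi$ itself.

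Each bonus involves only one player's action, so player $i$ collects at most $\lambda HdA_i$ from it under $\pi$. All players explore in the same episode, and each is tested against exactly the opponents it faces in the candidate policy. This is why the number of players disappears from the bound.

**Oracle planner.** This planner takes $\pi$ to be any Markov NE, CE or CCE of the known game $(\hat P,r)$. For a modification $\omega$ of player $i$, let
$$x_h^\omega(s,a_i,a_i')=\xi_h^{\omega\circ\pi}(s)\,\omega_h(a_i'\mid s,a_i).$$
For each $i$, the planner finds a modification $\omega_i$ such that
$$\sup_{\omega}\ \mathbb E_{\hat P,\,\omega\circ\pi}\sum_{h=1}^H b_{\lambda_i}\big(x_h^{\omega_i}(s_h,a_{h,i},a'_{h,i})\big)\le2\lambda_iHdA_i, \tag{3}$$
where $a_{h,i}$ is the suggested action and $a'_{h,i}$ is the action played. Polynomially many single-agent planning calls suffice for this (Lemma C.1). The design draws $\omega_i\circ\pi$ with probability $A_i/A_\Sigma$.

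## 4 Theoretical Results

Throughout, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. We set
$$K=\lceil\log_2(3/\delta)\rceil,\qquad\iota=\Lambda+\log(3K/\delta).$$

**Theorem 4.1 (PAC guarantee).** *Run Algorithm 1 with the self-consistent planner and*
$$\lambda=\frac{\varepsilon}{4Hd\tilde A},\qquad N=\Big\lceil\frac{1200\,H^3d\tilde A\,\iota}{\varepsilon^2}\Big\rceil=O\!\left(\frac{H^3d\tilde A\,\big(H\log|\mathcal M|+\log(1/\delta)\big)}{\varepsilon^2}\right).$$
*With probability at least $1-\delta$, the output is an $\varepsilon$-approximate NE, and hence also an $\varepsilon$-approximate CE and CCE. The algorithm uses at most $5N$ episodes in expectation and never more than $(K+1)N$.*

Counted in episodes, this replaces $H^7d^4A^2$ in Theorem 4.1 of Ni et al. by $H^4d\tilde A$. For example, with $M$ players who have two actions each, the action factor falls from $4^M$ to $2$. For one player, the bound has the rate of Huang and Cheng without their additional logarithms in $H,d,\tilde A$ and $1/\varepsilon$.

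**Remark 4.1 (Optimality).** Theorem 10 of Huang and Cheng (2026) gives the following. Let $d\ge5$, $\tilde A\ge2$, $\varepsilon\le1$ and $\delta\le1/16$, and let $H$ be sufficiently large. There is a finite class $\Theta$ of single-agent kernels, of rank at most $d$ and with $\tilde A$ actions, such that every $(\varepsilon,\delta)$-PAC algorithm for $\Theta^H$ needs
$$\Omega\!\left(\frac{H^4d\tilde A\log|\Theta|}{(1+\log d)^2\,\varepsilon^2}\right)$$
episodes. Now add players who have no reward and no influence. In any $\varepsilon$-approximate NE, CE or CCE, the first player's marginal policy is $\varepsilon$-optimal, so the same lower bound applies. At $\delta=1/16$, Theorem 4.1 is therefore optimal up to $O((1+\log d)^2)$, for every number of players and all three solution concepts. None of our proofs uses this lower bound.

The self-consistent planner plays its own candidate, so the learning phase also has low regret.

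**Theorem 4.2 (Nash regret).** *Let $N\ge1$ and $\iota_0=\Lambda+2\log(1/\delta)$. Run the learning phase with the self-consistent planner and $\lambda=\frac32\sqrt{H\iota_0/(Nd\tilde A)}$. With probability at least $1-\delta$, the policies played satisfy*
$$\sum_{n=1}^N\mathrm{Gap}_{P^\star}(\pi^{(n)})\le6\sqrt{H^3d\tilde AN\iota_0}.$$

The fixed-point problem (2) can be avoided at the cost of a factor of at most $O(M)$.

**Theorem 4.3 (PAC guarantee with an equilibrium oracle).** *Run Algorithm 1 with the oracle planner and*
$$\lambda_i=\frac{\varepsilon}{8HdA_i},\qquad N=\Big\lceil\frac{4200\,H^3dA_\Sigma\,\iota}{\varepsilon^2}\Big\rceil .$$
*With probability at least $1-\delta$, the output is an $\varepsilon$-approximate equilibrium of the type that the oracle computes. The algorithm uses at most $5N$ episodes in expectation and never more than $(K+1)N$.*

Theorems 4.1 and 4.2 are proved in Appendix B, and Theorem 4.3 in Appendix C.

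The delicate point is the horizon. The usual simulation lemma charges the one-step model error at every state reached under $\hat P$. If $\hat P$ wrongly sends a small amount of probability into a poorly modeled region, that mass can be charged at all $H$ steps, although it contributes only once to $D_\pi^2$. Lemma B.4 discounts the error at each state by a conditional likelihood ratio, and adds a charge for moving to states with a heavier discount. Both charges depend only on the current transition, and their second moments telescope.

## 5 Discussion and Future Works

Given a realizable model class, equilibria of low-rank Markov games can be learned at the single-agent minimax rate, up to the factor $(1+\log d)^2$.

This improvement is statistical. Ni et al. need only maximum likelihood estimates, whereas (1) sums over the model class and our planners work in the resulting mixture. We also claim no polynomial-time method for (2). We leave open whether a maximum likelihood oracle alone can remove the joint action space. The model-free setting is not covered here, nor is the factored setting of Ni et al., in which the joint rank can be exponential.

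## Appendix A. Additional Notations

Write $D_n=D_{\sigma^{(n)}}(P^\star,\hat P^{(n)})$. Total rewards lie in $[0,H]$, so
$$|v^\pi_{P,r_i}-v^\pi_{\hat P,r_i}|\le H\cdot\mathrm{TV}(\mathbb P^\pi_P,\mathbb P^\pi_{\hat P})\le\sqrt2\,H\,D_\pi(P,\hat P). \tag{4}$$

The function $b_\lambda$ is $H^2/\lambda$-Lipschitz on $[0,\infty)$. For $x,x'\in[0,1]$ and $G\in[0,H]$,
$$x\,b_\lambda(x)\le\lambda,\qquad x'G\le x'b_\lambda(x)+\frac{xG^2}{4\lambda}. \tag{5}$$
The second inequality is immediate if $b_\lambda(x)=H$. Otherwise, multiply the AM–GM inequality $G\le\lambda/x+xG^2/(4\lambda)$ by $x'\le1$.

## Appendix B. Analysis of the Self-Consistent Planner

### B.1 High Probability Events

The lemmas in this subsection hold for any planner. The first two are standard, and we include their short proofs.

**Lemma B.1 (Posterior mean).** *With probability at least $1-\delta$, we have $\sum_{n=1}^ND_n^2\le\Lambda/2+\log(1/\delta)$.*

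*Proof.* Let $X_n=\prod_h(\hat P_h^{(n)}/P_h^\star)^{1/2}$, evaluated on the transitions of episode $n$. Given the past, $X_n$ has mean $1-D_n^2\le e^{-D_n^2}$. Hence $\mathbb E\prod_nX_ne^{D_n^2}\le1$.

For each $h$, the normalizing constants in (1) telescope. Evaluated on the observed transitions, this gives
$$\prod_n\hat P_h^{(n)}=\frac1{|\mathcal M_h|}\sum_{P\in\mathcal M_h}\prod_nP\ \ge\ \frac1{|\mathcal M_h|}\prod_nP_h^\star .$$
Thus $\prod_nX_n\ge e^{-\Lambda/2}$, and so $\mathbb E\exp(\sum_nD_n^2)\le e^{\Lambda/2}$. Apply Markov's inequality. ∎

**Lemma B.2 (Maximum likelihood).** *Let $\tilde P$ maximize the likelihood of $N$ independent runs of a fixed design $\sigma$. Then $D^2_\sigma(\tilde P,P^\star)\le\iota/N$ with probability at least $1-\delta/(3K)$.*

*Proof.* Fix $P$ with $D_\sigma^2(P,P^\star)>\iota/N$. The square root of its likelihood ratio against $P^\star$ has mean $(1-D_\sigma^2)^N\le e^{-\iota}$. So $P$ is at least as likely as $P^\star$ with probability at most $e^{-\iota}$. Take a union bound over the $e^\Lambda$ models. ∎

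**Lemma B.3 (Validation).** *With probability at least $1-\delta$, Algorithm 1 accepts an index $n$ with $D_n^2\le16\iota/N$. It uses at most $5N$ episodes in expectation and at most $(K+1)N$ always.*

*Proof.* For the analysis, generate all $K$ validation rounds even if the algorithm stops earlier. Call $n$ *good* if $D_n^2\le2\iota/N$. Define the events
$$\mathcal E_1:\ \sum_nD_n^2\le\iota,\qquad\qquad\mathcal E_2:\ D^2_{\sigma^{(n_k)}}(\tilde P^{(k)},P^\star)\le\iota/N\ \text{ for all }k .$$
By Lemmas B.1 and B.2, each fails with probability at most $\delta/3$. On $\mathcal E_1$ at least half of the indices are good. Given $\mathcal E_1$, the probability that no $n_k$ is good is therefore at most $2^{-K}\le\delta/3$.

On $\mathcal E_2$, the triangle inequality shows that every good index passes the test, because $(\sqrt2+1)^2\le9$. It also shows that every index that passes has $D_n\le(3+1)\sqrt{\iota/N}$. This proves the first claim.

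Given $\mathcal E_1$, the expected waiting time for a good index is at most $2$. The complement of $\mathcal E_1\cap\mathcal E_2$ adds at most $2K\delta/3\le2$ rounds in expectation, since $K\le3/\delta$. So at most four validation rounds are used in expectation. Each round, like the learning phase, costs $N$ episodes. ∎

### B.2 Statistical Guarantees

**Lemma B.4 (Horizon-free simulation).** *Let $P,\hat P$ be arbitrary transition models and let $\pi$ be a Markov policy. There are functions $g_h:\mathcal S\times\mathcal A\to[0,1]$ such that*

*(a) for every policy $\pi'$,* $\quad\mathrm{TV}(\mathbb P_P^{\pi'},\mathbb P_{\hat P}^{\pi'})\le\sum_{h=1}^H\mathbb E_{\hat P,\pi'}\,g_h(s_h,\boldsymbol a_h)$;

*(b)* $\quad\sum_{h=1}^H\mathbb E_{\hat P,\pi}\,g_h(s_h,\boldsymbol a_h)^2\le32\,D_\pi^2(P,\hat P)$.

*Proof.* Write $\mathbb E=\mathbb E_{\hat P,\pi}$ and $D=D_\pi(P,\hat P)$. Define
$$\ell_h=\sqrt{\frac{P_h(s_{h+1}\mid s_h,\boldsymbol a_h)}{\hat P_h(s_{h+1}\mid s_h,\boldsymbol a_h)}},\qquad L_h=\prod_{k<h}\ell_k,$$
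with $\ell_h=0$ when the denominator vanishes. The conditional mean of $\ell_h^2$ given the history through $\boldsymbol a_h$ is at most $1$, so $\mathbb EL_h^2\le1$. Also $\mathbb EL_{H+1}=1-D^2$.

Choose measurable functions $u_h:\mathcal S\to[0,\infty)$ with $u_1\equiv1$ and $u_h(s_h)=\mathbb E[L_h\mid s_h]$ almost surely. Put
$$U_h=u_h(s_h),\qquad y_h=\min\{1,U_h\},\qquad\rho_h=\min\{1,\ell_h\},\qquad\gamma_h=(y_h-\rho_h^2\,y_{h+1})_+ .$$
Then $\gamma_h\in[0,1]$ is an everywhere defined function of $(s_h,\boldsymbol a_h,s_{h+1})$. Let
$$g_h(s,\boldsymbol a)=\int\hat P_h(s'\mid s,\boldsymbol a)\,\gamma_h(s,\boldsymbol a,s')\,\mathrm ds' .$$

*Part (a).* Let $R_h=\prod_{k<h}\rho_k^2$. On every trajectory,
$$R_hy_h-R_{h+1}y_{h+1}=R_h\,(y_h-\rho_h^2y_{h+1})\le\gamma_h .$$
Sum over $h$, using $R_1y_1=1$ and $R_{H+1}y_{H+1}\le\min\{1,L_{H+1}^2\}$. This gives
$$1-\min\{1,L_{H+1}^2\}\le\sum_h\gamma_h .$$
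Policy factors cancel in a likelihood ratio, so $L_{H+1}^2$ is the ratio of the densities of $\mathbb P_P^{\pi'}$ and $\mathbb P_{\hat P}^{\pi'}$, whatever $\pi'$ is. Under $(\hat P,\pi')$, the mean of the left side is therefore the total variation distance. The mean of $\gamma_h$ equals that of $g_h$.

*Part (b).* Since $\pi$ is Markov, $(\boldsymbol a_h,s_{h+1})$ is independent of $L_h$ given $s_h$. For every bounded $f$, it follows that
$$\mathbb E[L_h\ell_hf(s_{h+1})]=\mathbb E[U_h\ell_hf(s_{h+1})].$$
Equivalently,
$$U_{h+1}=\mathbb E[U_h\ell_h\mid s_{h+1}]. \tag{6}$$

Let $e_h=U_h\ell_h-U_{h+1}$. By (6) and orthogonality,
$$\mathbb Ee_h^2=\mathbb E[U_h^2\ell_h^2]-\mathbb EU_{h+1}^2\le\mathbb EU_h^2-\mathbb EU_{h+1}^2 .$$
Summing over $h$ and applying Jensen's inequality,
$$\sum_h\mathbb Ee_h^2\le1-(\mathbb EU_{H+1})^2=1-(1-D^2)^2\le2D^2. \tag{7}$$

Expanding the square and using (6) again,
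$$\sum_h\mathbb E\big[U_h(1-\ell_h)^2\big]\le\sum_h2\,(\mathbb EU_h-\mathbb EU_{h+1})=2D^2. \tag{8}$$

Finally, $y_{h+1}\ge\min\{1,U_h\ell_h\}-|e_h|\ge y_h\rho_h-|e_h|$. Since $y_h\le\sqrt{U_h}$ and $1-\rho_h^3\le3|1-\ell_h|$,
$$\gamma_h\le y_h(1-\rho_h^3)+|e_h|\le3\sqrt{U_h}\,|1-\ell_h|+|e_h| .$$
Hence $\gamma_h^2\le12\,U_h(1-\ell_h)^2+4e_h^2$. By Jensen's inequality, (7) and (8),
$$\sum_h\mathbb Eg_h^2\le\sum_h\mathbb E\gamma_h^2\le24D^2+8D^2 .\qquad∎$$

**Lemma B.5 (On-policy error bounds the Nash gap).** *If the product policy $\pi$ satisfies (2), then for every transition model $P$,*
$$\mathrm{Gap}_P(\pi)\le2\lambda Hd\tilde A+\frac{9H^2}{\lambda}\,D_\pi^2(P,\hat P).$$

*Proof.* Write $D=D_\pi(P,\hat P)$ and take $g_h$ from Lemma B.4. Fix a player $i$ and a Markov deviation $\pi'=\pi_i'\times\pi_{-i}$.

Let $m$ be the measure on triples $(h,s,a_i)$, $h\in[H]$, with density $\mu_h(s)$. Its mass is at most $Hd\tilde A$. On these triples define
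$$x=\xi_h^\pi(s)\,\pi_{h,i}(a_i\mid s),\qquad x'=\xi_h^{\pi'}(s)\,\pi'_{h,i}(a_i\mid s),\qquad G=H\,\mathbb E_{\boldsymbol a_{-i}\sim\pi_{h,-i}(\cdot\mid s)}\,g_h(s,a_i,\boldsymbol a_{-i}).$$
Then $x,x'\in[0,1]$ and $G\in[0,H]$.

Given $(s_h,a_{h,i})$, the other players' actions have the same law under $\pi$ and $\pi'$. Therefore
$$H\sum_h\mathbb E_{\hat P,\pi'}\,g_h=\int x'G\,\mathrm dm,\qquad\int xG^2\,\mathrm dm\le H^2\sum_h\mathbb E_{\hat P,\pi}\,g_h^2\le32H^2D^2,$$
where the inequalities use Jensen's inequality and Lemma B.4(b). Now
$$
\begin{aligned}
v^{\pi'}_{P,r_i}
&\le v^{\pi'}_{\hat P,r_i}+\int x'G\,\mathrm dm&&\text{by (4) and Lemma B.4(a)}\\
&\le v^{\pi'}_{\hat P,\,r_i+\beta_i^\pi}+8H^2D^2/\lambda&&\text{by (5)}\\
&\le v^{\pi}_{\hat P,\,r_i+\beta_i^\pi}+\lambda/2+8H^2D^2/\lambda&&\text{by (2)}\\
&\le v^{\pi}_{\hat P,r_i}+\lambda Hd\tilde A+\lambda/2+8H^2D^2/\lambda&&\text{since }x\,b_\lambda(x)\le\lambda .
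\end{aligned}
$$
By (4) and AM–GM,
$$v^\pi_{\hat P,r_i}\le v^\pi_{P,r_i}+\sqrt2HD\le v^\pi_{P,r_i}+\lambda/2+H^2D^2/\lambda .$$
Combine the two bounds and use $\lambda\le\lambda Hd\tilde A$. The resulting bound is the same for every $i$ and $\pi_i'$. ∎

### B.3 Proof of the Main Theorems

**Proof of Theorem 4.1.** With $\lambda=\varepsilon/(4Hd\tilde A)$, Lemma B.5 gives
$$\mathrm{Gap}_{P^\star}(\pi^{(n)})\le\frac\varepsilon2+\frac{36H^3d\tilde A}{\varepsilon}\,D_n^2\qquad\text{for all }n .$$
By Lemma B.3, with probability at least $1-\delta$ the returned index has $D_n^2\le16\iota/N$. Its gap is then at most $\varepsilon/2+576\varepsilon/1200<\varepsilon$. The episode counts also follow from Lemma B.3. ∎

**Proof of Theorem 4.2.** By Lemma B.1, $\sum_nD_n^2\le\iota_0/2$ with probability at least $1-\delta$. On this event, Lemma B.5 gives
$$\sum_n\mathrm{Gap}_{P^\star}(\pi^{(n)})\le2\lambda NHd\tilde A+\frac{9H^2\iota_0}{2\lambda}.$$
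For the stated $\lambda$, each term equals $3\sqrt{H^3d\tilde AN\iota_0}$. ∎

## Appendix C. Analysis of the Oracle Planner

Fix $\hat P$, its envelope $\mu$, the equilibrium $\pi$, and a player $i$. The modifications for player $i$ are the Markov policies of a single-agent MDP with state $(s,a_i)$ and action $a_i'$. A transition of this MDP draws $\boldsymbol a_{-i}$ from $\pi_h$ conditionally on $(s,a_i)$, then draws $s'\sim\hat P_h(\cdot\mid s,a_i',\boldsymbol a_{-i})$, and then draws a new suggestion from $\pi_{h+1,i}(\cdot\mid s')$.

Let $m$ be the measure on tuples $(h,s,a_i,a_i')$ with density $\mu_h(s)\pi_{h,i}(a_i\mid s)$. Its mass is at most $C=HdA_i$. The occupancy measure of $\omega$ has density $x^\omega\in[0,1]$ with respect to $m$.

These densities form a convex set. Indeed, the flow equations are linear, so a convex combination $x$ is realized by the modification $\omega_h(\cdot\mid s,a_i)\propto x_h(s,a_i,\cdot)$.

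**Lemma C.1.** *If $\lambda_i\le H$, a modification satisfying (3) can be found with at most $1+2H^3/\lambda_i^3$ planning calls in this MDP.*

*Proof.* Write $b=b_{\lambda_i}$ and define
$$\Psi(x)=\int\Big(\int_0^{x}b(t)\,\mathrm dt\Big)\mathrm dm\in[0,HC].$$
Start from any $\omega$, and compute an optimal policy $\omega'$ for the reward $b(x^\omega)$. If its value is at most $2\lambda_iC$, then $\omega$ satisfies (3). Otherwise, (5) gives
$$\int(x^{\omega'}-x^\omega)\,b(x^\omega)\,\mathrm dm>\lambda_iC .$$
In that case replace $x^\omega$ by $(1-\eta)x^\omega+\eta x^{\omega'}$, where $\eta=\lambda_i^2/H^2$, and repeat.

Since $b$ is $H^2/\lambda_i$-Lipschitz and $|x^{\omega'}-x^\omega|\le1$, each update increases $\Psi$ by at least
$$\eta\lambda_iC-\frac{H^2\eta^2C}{2\lambda_i}=\frac{\lambda_i^3C}{2H^2}.$$
There are therefore at most $2H^3/\lambda_i^3$ updates. ∎

**Proof of Theorem 4.3.** Fix an episode $n$ and a player $i$. Apply Lemma B.4 to $P^\star$, $\hat P$ and the Markov policy $\omega_i\circ\pi$. Write $\Delta_i=D^2_{\omega_i\circ\pi}(P^\star,\hat P)$, and set
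$$G_h(s,a_i,a_i')=H\,\mathbb E_{\boldsymbol a\sim\pi_h(\cdot\mid s)}\big[g_h(s,a_i',\boldsymbol a_{-i})\,\big|\,a_i\big].$$
Jensen's inequality and Lemma B.4(b) give $\int x^{\omega_i}G^2\,\mathrm dm\le32H^2\Delta_i$. For every modification $\omega$, (4), Lemma B.4(a), (5) and (3) then give
$$
\big|v^{\omega\circ\pi}_{P^\star,r_i}-v^{\omega\circ\pi}_{\hat P,r_i}\big|
\le\int x^\omega G\,\mathrm dm
\le\int x^\omega\, b_{\lambda_i}(x^{\omega_i})\,\mathrm dm+\frac{8H^2\Delta_i}{\lambda_i}
\le2\lambda_iHdA_i+\frac{8H^2\Delta_i}{\lambda_i}.
$$

Apply this to a deviation and to the identity modification. Since $\pi$ is an equilibrium under $\hat P$, the gain of player $i$ under $P^\star$ from any admissible deviation is at most
$$4\lambda_iHdA_i+\frac{16H^2\Delta_i}{\lambda_i}=\frac\varepsilon2+\frac{128H^3d\,A_i\Delta_i}{\varepsilon}.$$

By the choice of design, $A_i\Delta_i\le\sum_jA_j\Delta_j=A_\Sigma D_n^2$. By Lemma B.3, with probability at least $1-\delta$ the returned index has $D_n^2\le16\iota/N$. Its gap is then at most $\varepsilon/2+2048\varepsilon/4200<\varepsilon$. The episode counts follow from the same lemma. ∎

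## Appendix D. Auxiliary Lemmas

**Lemma D.1 (Envelope).** *A transition density of rank at most $d$ can be written as*
$$P(s'\mid s,\boldsymbol a)=\sum_{k=1}^{d'}c_k(s,\boldsymbol a)\,\nu_k(s'),\qquad d'\le d,\quad|c_k|\le1,\quad\nu_k\ge0,\quad\int\nu_k\le1 .$$
*In particular, $\mu_P=\sum_k\nu_k$ is an envelope of mass at most $d$.*

*Proof.* This is the barycentric spanner argument of Awerbuch and Kleinberg (2008). Let $F$ be the closure of the range of $\phi$. It is compact, and it spans a space of some dimension $d'\le d$. Choose $f_1,\dots,f_{d'}\in F$ maximizing the absolute determinant in that space.

By Cramer's rule, $\phi(s,\boldsymbol a)=\sum_kc_k(s,\boldsymbol a)f_k$ with $|c_k|\le1$. The $c_k$ are linear in $\phi$ and hence measurable. Each $\nu_k=f_k^\top w$ is a pointwise limit of probability densities. It is therefore nonnegative, and $\int\nu_k\le1$ by Fatou's lemma. ∎

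**Lemma D.2 (Existence).** *For every pair $(\hat P,\mu)$ of the form (1) and every $\lambda>0$, some Markov product policy satisfies (2).*

*Proof.* Apply Lemma D.1 to each model and absorb the posterior weights into the functions $\nu_k$. This gives finite sums
$$\hat P_h(s'\mid s,\boldsymbol a)=\sum_kc_{h,k}(s,\boldsymbol a)\,\nu_{h,k}(s'),\qquad\mu_{h+1}=\sum_k\nu_{h,k},\qquad|c_{h,k}|\le1,\quad\nu_{h,k}\ge0 .$$
Let $J$ bound the number of terms. For the initial step, use the single term $\nu_{0,1}=q_1$ with coefficient $1$.

*A finite partition.* Consider the following functions of $s$, over all indices and joint actions:
$$r_{h,i}(s,\boldsymbol a),\qquad c_{h,k}(s,\boldsymbol a),\qquad\nu_{h-1,k}(s)/\mu_h(s).$$
There are finitely many of them, and all are bounded. For any $\kappa>0$, we can therefore partition $\mathcal S$ into finitely many nonempty measurable cells on which each varies by at most $\kappa$. Choose one representative state in each cell. Let $\Pi$ be the set of Markov product policies that are constant on cells. It is a finite product of simplices.

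*Action values.* For $\pi\in\Pi$, set $V^\pi_{H+1,i}=0$ and define
$$Q^\pi_{h,i}(s,a_i)=\beta^\pi_{h,i}(s,a_i)+\mathbb E_{\boldsymbol a_{-i}\sim\pi_{h,-i}(\cdot\mid s)}\Big[r_{h,i}(s,\boldsymbol a)+\sum_kc_{h,k}(s,\boldsymbol a)\int\nu_{h,k}V^\pi_{h+1,i}\Big],$$
$$V^\pi_{h,i}(s)=\sum_{a_i}\pi_{h,i}(a_i\mid s)\,Q^\pi_{h,i}(s,a_i).$$
These functions take values in $[0,H(H+1)]$. Moreover,
$$\xi_h^\pi(s)=\sum_k\mathbb E_{\hat P,\pi}\big[c_{h-1,k}(s_{h-1},\boldsymbol a_{h-1})\big]\,\frac{\nu_{h-1,k}(s)}{\mu_h(s)} .$$
The coefficients in this sum lie in $[-1,1]$ and are polynomials in $\pi$. By backward induction and dominated convergence, $Q^\pi_{h,i}(s,a_i)$ is continuous in $\pi$ for each $s$.

The same formulas show that, uniformly over $\pi\in\Pi$, the function $Q^\pi_{h,i}(\cdot,a_i)$ varies on a cell by at most
$$\theta=\kappa\,\big(H^2J/\lambda+1+dH(H+1)\big).$$
Choose $\kappa$ so that $\theta\le\lambda/(5H)$.

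*The fixed point.* Map $\pi\in\Pi$ to the set of policies in $\Pi$ that, for each $h$, $i$ and cell, are supported on the maximizers of $Q^\pi_{h,i}$ at the cell's representative. This correspondence has nonempty convex values, and its graph is closed by continuity. Kakutani's theorem gives a fixed point $\pi$.

At this fixed point, $Q^\pi_{h,i}(s,a_i)\le V^\pi_{h,i}(s)+2\theta$ for every state and action. For any deviation $\pi'=\pi_i'\times\pi_{-i}$, telescoping along the trajectory gives
$$v^{\pi'}_{\hat P,\,r_i+\beta_i^\pi}-v^\pi_{\hat P,\,r_i+\beta_i^\pi}=\sum_h\mathbb E_{\hat P,\pi'}\big[Q^\pi_{h,i}(s_h,a_{h,i})-V^\pi_{h,i}(s_h)\big]\le2H\theta<\frac\lambda2 .$$

*Measurability.* Fix $\pi$ and the supports of the posterior weights. The largest gain from a deviation is then continuous in the weights, by dynamic programming and dominated convergence. The strict inequality above therefore persists in a neighborhood of the given weights. Countably many such neighborhoods cover all weight vectors, and taking the first one that applies gives a measurable selection rule. ∎
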